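# A SHORT PROOF OF THE POINTWISE RISK BOUND FOR WAVELET ESTIMATORS OF SPIKY DENSITIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Fan, Hall, Martin and Patil (1999) bounded the pointwise mean squared error of a thresholded wavelet density estimator when the target is a smooth density carrying a spike that sharpens with sample size. Their bound holds for compactly supported wavelets, uniformly over a wide range of primary resolution and truncation levels. We give a short proof. The squared threshold function is dominated by a sum of two exponentials, so one evaluation of a moment generating function controls all the small coefficients. What remains is to sum geometric series. No auxiliary estimator, exceptional event, fourth moment or quoted tail inequality is needed. Hard and soft thresholding are treated together, and the threshold constant need only exceed $2$, where the original theorem asked that it be at least $\sqrt6$.

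*Key words and phrases:* Convergence rate, density estimation, exponential moment, primary resolution, threshold, wavelet.

## 1. Introduction

### 1.1. Motivation

A wavelet estimator is usually computed with a single primary resolution level, even when the curve is much rougher in some places than in others. To measure the cost of this practice, Fan, Hall, Martin and Patil (1999), henceforth FHMP, studied densities of the form

$$f(x)=f_0(x)+\gamma\{\omega_1(x-x_1)\}. \tag{1.1}$$

Here $f_0$ and $\gamma$ are fixed smooth functions, while the frequency $\omega_1$ may diverge with the sample size $n$. Their main theorem bounds the mean squared error at the spike $x_1$ and at any other fixed point $x_0$. It shows that a resolution level suited to $f_0$ costs at most a logarithmic factor at $x_1$.

The probabilistic difficulty lies at fine scales. There the true coefficients are negligible, but an empirical coefficient occasionally crosses the threshold, and it is then multiplied by a very tall basis function. Our purpose is to show that this effect can be bounded in a few lines, from first principles.

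### 1.2. Main result

Suppose $f_0$ is bounded and $r$ times differentiable, $\gamma$ is compactly supported with $r$ bounded derivatives, and $1\le\omega_1=O(n^\epsilon)$ for some $0\le\epsilon<1$. Let $\hat f$ use bounded, compactly supported wavelets of order $r$, a primary resolution level $p$ bounded away from zero, and the threshold $\delta=c(\|f\|_\infty n^{-1}\log n)^{1/2}$ with $c>2$. For the truncation levels allowed by FHMP, and for fixed $\omega_0>0$, we prove that the mean squared error at $x_j$, $j=0,1$, is at most of order

$$(p/n)+\min\big\{(\omega_j/p)^{2r},\,(\omega_jn^{-1}\log n)^{2r/(2r+1)}\big\}.$$

The precise statement, Theorem 2.1 below, contains Theorem 2.1 of FHMP. We do not treat their complementary results on lower bounds and regression.

The proof rests on two properties of the hard or soft threshold function $T$:

$$|T(y)-y|\le\delta,\qquad T(y)^2\le\delta^2e^{-\lambda\delta}\big(e^{\lambda y}+e^{-\lambda y}\big)\quad\text{for }\lambda\ge2/\delta. \tag{1.2}$$

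We use the first at coarse scales and the second at fine scales. When $y$ is an empirical coefficient, the expectation of each exponential factorizes over the sample. We therefore never need to split an expectation according to whether a coefficient was retained, or whether it was accurately estimated.

### 1.3. Background

Thresholded wavelet density estimators were developed by Donoho, Johnstone, Kerkyacharian and Picard (1996). We know of three ways of obtaining bounds of the present type.

FHMP introduce an auxiliary estimator that selects terms by the size of the true coefficients. They bound its bias and its variance, and then control its distance from $\hat f$ through Bernstein's inequality and a double sum over levels.

A shorter route starts from a deterministic inequality of the form

$$|T(y)-b|^2\le\text{const.}\,\big\{\min(b^2,\delta^2)+(y-b)^2I(|y-b|\ge\delta/2)\big\},$$

and handles the last term by combining a fourth-moment bound with a large-deviation bound. See Delyon and Juditsky (1996), and the account in Section 3.2 of Chesneau and Lecué (2006). For pointwise risk in Gaussian models, Cai (1999, 2003) derives rates from oracle inequalities for coefficients or blocks of coefficients. This line of work is the closest to ours.

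A third route argues deterministically on the event that all relevant empirical coefficients are accurate. See Donoho, Johnstone, Kerkyacharian and Picard (1995) and, for a recent use in density estimation, Khan and Randrianarisoa (2026). To bound a mean squared error in this way one needs a concentration inequality, a union bound, and a separate estimate of the loss on the complementary event.

In our proof the second inequality in (1.2) replaces these devices. The other ingredients are standard. Domination by an exponential is the idea of Bernstein and of Chernoff (1952), and (3.6) below is a crude form of the first step in the usual proof of Bernstein's inequality. The Taylor bound for coefficients and the geometric series appear in FHMP, and summation of root mean squared errors over levels follows Cai. Our contribution is to apply the exponential bound directly to the thresholded coefficient. We have not seen this shortcut used for the present problem.

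## 2. Thresholded Wavelet Estimators

### 2.1. Wavelet transforms

Let $\phi$ and $\psi$ be the father and mother wavelets of an orthonormal multiresolution analysis, with $\int\phi=1$. We assume that both are bounded and vanish outside $[-A,A]$, and that for an integer $r\ge1$,

$$\int u^i\psi(u)\,du=0,\qquad i=0,\dots,r-1. \tag{2.1}$$

Given $p>0$, write $p_k=2^kp$, $\phi_\ell(x)=p^{1/2}\phi(px-\ell)$ and $\psi_{k\ell}(x)=p_k^{1/2}\psi(p_kx-\ell)$, for integers $k\ge0$ and $\ell$. These functions form an orthonormal basis of $L^2(\mathbb R)$. At each level, no more than $2A+1$ of them are nonzero at a given point, so

$$\sum_\ell|\phi_\ell(x)|\le(2A+1)\|\phi\|_\infty\,p^{1/2},\qquad \sum_\ell|\psi_{k\ell}(x)|\le(2A+1)\|\psi\|_\infty\,p_k^{1/2}. \tag{2.2}$$

With $b_\ell=\int f\phi_\ell$ and $b_{k\ell}=\int f\psi_{k\ell}$, a bounded continuous density has the expansion

$$f(x)=\sum_\ell b_\ell\phi_\ell(x)+\sum_{k=0}^\infty\sum_\ell b_{k\ell}\psi_{k\ell}(x). \tag{2.3}$$

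Like FHMP, we read (2.3) as an identity at every point. This is a convention about the versions of $\phi$ and $\psi$, and it holds automatically for right-continuous versions, which include the Haar system and all continuous wavelets. Indeed, $\sum_\ell\phi(x-\ell)=1$, and the series stopped before level $m$ equals $\sum_\ell\phi(p_mx-\ell)\int f\{(u+\ell)/p_m\}\phi(u)\,du$. These standard identities of multiresolution analysis (see Daubechies (1992)) hold almost everywhere, hence everywhere by right-continuity. Letting $m\to\infty$ gives (2.3).

### 2.2. Empirical wavelet transforms

Let $X_1,\dots,X_n$ be independent with density $f$, and put

$$\hat b_\ell=n^{-1}\sum_{i=1}^n\phi_\ell(X_i),\qquad \hat b_{k\ell}=n^{-1}\sum_{i=1}^n\psi_{k\ell}(X_i).$$

Given $\delta>0$, let $T$ be any measurable function satisfying

$$|T(y)-y|\le\delta,\qquad |T(y)|\le|y|\,I(|y|\ge\delta). \tag{2.4}$$

Both the hard rule $T(y)=yI(|y|\ge\delta)$ and the soft rule $T(y)=\operatorname{sgn}(y)(|y|-\delta)_+$ qualify. For an integer $q\ge0$, the estimator is

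$$\hat f(x)=\sum_\ell\hat b_\ell\phi_\ell(x)+\sum_{k=0}^{q-1}\sum_\ell T(\hat b_{k\ell})\psi_{k\ell}(x). \tag{2.5}$$

### 2.3. Asymptotic theory

Let $f_0$ be a fixed, bounded, $r$ times differentiable density. Let $\gamma$ be a fixed function on the line that has $r$ bounded derivatives and vanishes outside $[-B,B]$. Fix $x_1$, let $\omega_1=\omega_1(n)\ge1$, and suppose that the function $f$ at (1.1) is a density. The wavelets are as in Section 2.1.

**Theorem 2.1.** *Define $\hat f$ by (2.4) and (2.5), where $\delta=c(\|f\|_\infty n^{-1}\log n)^{1/2}$ and $c>2$ is fixed. Fix $C>0$, $\omega_0>0$, $x_0\ne x_1$ and $0\le\epsilon<1$. Suppose that $\omega_1=O(n^\epsilon)$, and that $0<\eta_1\le\eta_2\to0$ with $(n^{-1+\epsilon}\log n)^{2r/(2r+1)}=O(\eta_1)$. Then for $j=0,1$, as $n\to\infty$,*

$$E\{\hat f(x_j)-f(x_j)\}^2=O\Big[(p/n)+\min\big\{(\omega_j/p)^{2r},\,(\omega_jn^{-1}\log n)^{2r/(2r+1)}\big\}\Big], \tag{2.6}$$

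*uniformly over all $p$ and $q$ for which $p\ge C$ and $\eta_1\le n^{-1}p2^q\log n\le\eta_2$.*

**Remark 2.1.** *Relation to the original statement.* FHMP obtain (2.6) for the hard and soft rules with $c\ge\sqrt6$, under the same conditions on $\omega_1$, $p$ and $q$. Boundedness of $f_0$ is implicit in their choice of $\delta$. Their conditions on the positivity of $f_0$ and the integral of $\gamma$ serve to make $f$ a density, which we have assumed directly. Their assumption that $\phi$ has vanishing moments is not needed.

**Remark 2.2.** *Uniformity in location.* If $f_0^{(r)}$ is bounded, then (3.1) below holds at every $x$ with $\omega=\omega_1$ and a constant free of $x$. The point $x$ enters the constants in no other way. Hence the bound for $j=1$ also applies to $\sup_xE\{\hat f(x)-f(x)\}^2$, which is formula (2.13) of FHMP.

**Remark 2.3.** *Smaller thresholds.* A change of constants, given after the proof, extends the theorem to every $c>\sqrt2$. For integrated squared error and data-driven thresholds, the corresponding calibration is due to Reynaud-Bouret, Rivoirard and Tuleau-Malot (2011).

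## 3. Proofs

**Proof of Theorem 2.1.** Fix $j$, and write

$$x=x_j,\qquad\omega=\omega_j,\qquad M=\|f\|_\infty,\qquad\sigma=(Mn^{-1}\log n)^{1/2},$$

so that $\delta=c\sigma$. For a random variable $Z$, put $\|Z\|=(EZ^2)^{1/2}$. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds with constants that do not depend on $n,p,q,k,\ell$ or $y$.

Note that $1\lesssim\omega\lesssim n^\epsilon$ for both values of $j$. Also $M\asymp1$. Indeed, $M\le\|f_0\|_\infty+\|\gamma\|_\infty$, and since the densities $f$ and $f_0$ agree outside $[x_1-B,x_1+B]$, $f$ gives mass at least $\frac12$ to some fixed bounded interval.

*Step 1: The true coefficients.* There is a polynomial $Q$ of degree less than $r$, possibly depending on $n$, such that

$$|f(y)-Q(y)|\lesssim\omega^r|y-x|^r\quad\text{for all }y. \tag{3.1}$$

We check this for each term of (1.1). The remainder of $f_0$ after its Taylor polynomial of degree $r-1$ is $O(|y-x|^r)$ near $x$ by differentiability, and away from $x$ because $f_0$ is bounded. The remainder of the spike is at most $\|\gamma^{(r)}\|_\infty\omega_1^r|y-x|^r$. This suffices if $j=1$, or if $j=0$ and $\omega_1\le2B/d$, where $d=|x_0-x_1|$. In the remaining case the spike vanishes within distance $d/2$ of $x$, so it is itself bounded by $\|\gamma\|_\infty(2|y-x|/d)^r$.

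If $\psi_{k\ell}(x)\ne0$, then $\psi_{k\ell}$ is supported within distance $2A/p_k$ of $x$. Moreover $\int|\psi_{k\ell}|=p_k^{-1/2}\int|\psi|$, and $b_{k\ell}=\int(f-Q)\psi_{k\ell}$ by (2.1). Hence, for a constant $K>0$,

$$|b_{k\ell}|\le K\omega^rp_k^{-r-1/2}\quad\text{whenever }\psi_{k\ell}(x)\ne0. \tag{3.2}$$

*Step 2: The risk of one coefficient.* The basis functions have unit norm, so $E\phi_\ell(X_1)^2\le M$ and $E\psi_{k\ell}(X_1)^2\le M$. Each empirical coefficient is therefore unbiased with variance at most $M/n$. By the first part of (2.4), for $n\ge3$,

$$\|T(\hat b_{k\ell})-b_{k\ell}\|\le\delta+(M/n)^{1/2}\le2\delta. \tag{3.3}$$

We claim that for all large $n$,

$$\|T(\hat b_{k\ell})-b_{k\ell}\|\le|b_{k\ell}|+\delta(2/n)^{1/2}\quad\text{if }k<q\text{ and }|b_{k\ell}|\le(c-2)\sigma. \tag{3.4}$$

Take $\lambda=\sigma^{-1}\log n$, so that $\lambda\delta=c\log n\ge2$. If $v=|y|/\delta<1$ then $T(y)=0$, while if $v\ge1$ then $v^2\le e^{2(v-1)}\le e^{\lambda\delta(v-1)}$. Thus the second part of (2.4) gives

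$$T(y)^2\le\delta^2e^{-\lambda\delta}\big(e^{\lambda y}+e^{-\lambda y}\big)\quad\text{for all }y. \tag{3.5}$$

Let $U=\pm\lambda\psi_{k\ell}(X_1)/n$, with either sign. Since $\lambda^2=M^{-1}n\log n$ and $n^{-1}p_k\log n\le\eta_2$,

$$nEU\le\lambda|b_{k\ell}|,\qquad nEU^2\le\log n,\qquad U^2\le\|\psi\|_\infty^2\,\eta_2/M.$$

The last bound is at most $1$ for all large $n$, whatever the values of $p,q,k$ and $\ell$. As $e^u\le1+u+u^2$ for $|u|\le1$, independence yields

$$E\exp(\pm\lambda\hat b_{k\ell})=(Ee^U)^n\le\exp(nEU+nEU^2)\le n\exp(\lambda|b_{k\ell}|). \tag{3.6}$$

The hypothesis of (3.4) says that $\lambda(\delta-|b_{k\ell}|)\ge2\log n$. So, by (3.5) and (3.6),

$$E\,T(\hat b_{k\ell})^2\le2n\delta^2\exp\{-\lambda(\delta-|b_{k\ell}|)\}\le2\delta^2/n,$$

and (3.4) follows by the triangle inequality.

*Step 3: Summation over levels.* Define $p_*>0$ by $K\omega^rp_*^{-r-1/2}=(c-2)\sigma$. Then

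$$p_*\asymp(\omega^{2r}n/\log n)^{1/(2r+1)},\qquad \delta p_*^{1/2}\asymp(\omega/p_*)^r\asymp(\omega n^{-1}\log n)^{r/(2r+1)}. \tag{3.7}$$

With $\xi=\{\omega/\max(p,p_*)\}^r$, it is therefore enough to show that $\|\hat f(x)-f(x)\|\lesssim(p/n)^{1/2}+\xi$.

Subtract (2.3) from (2.5), and apply the triangle inequality for $\|\cdot\|$ together with (2.2). At levels $k<q$, use (3.3) if $p_k<p_*$. If $p_k\ge p_*$, use (3.4), which by (3.2) applies to every term that contributes at $x$. Bounding $|b_{k\ell}|$ by (3.2), both there and at levels $k\ge q$, we obtain

$$\begin{aligned}\|\hat f(x)-f(x)\|\lesssim(p/n)^{1/2}&+\delta\sum_{k:\,p_k<p_*}p_k^{1/2}+\sum_{k:\,p_k\ge p_*}(\omega/p_k)^r\\&+\delta n^{-1/2}\sum_{k<q}p_k^{1/2}+\sum_{k\ge q}(\omega/p_k)^r,\end{aligned}$$

where $k\ge0$ throughout. Each of the four sums is geometric, and so is at most a constant multiple of its largest term.

The first sum is empty if $p\ge p_*$. Otherwise its contribution is $\lesssim\delta p_*^{1/2}\asymp\xi$, by (3.7). In the second sum every $p_k$ is at least $\max(p,p_*)$, so that sum is $\lesssim\xi$. The contribution of the third is $\lesssim\delta(p_q/n)^{1/2}\le c(M\eta_2/n)^{1/2}\lesssim(p/n)^{1/2}$, because $p\ge C$. Finally, $p_q\ge p$ and

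$$p_q\ge\eta_1n/\log n\gtrsim(n^{2r\epsilon}\,n/\log n)^{1/(2r+1)}\gtrsim p_*,$$

so the fourth sum is $\lesssim(\omega/p_q)^r\lesssim\xi$. This proves (2.6). ∎

**Proof of the assertion in Remark 2.3.** Fix $\kappa\in(\sqrt2,c)$. In the preceding proof, replace $c-2$ by $c-\kappa$ and take $\lambda=2(\kappa\sigma)^{-1}\log n$. We still have $\lambda\delta\ge2$, so (3.5) holds. Since $\kappa^2/4>1/2$, we have $e^u\le1+u+\kappa^2u^2/4$ in a neighbourhood of zero, and $U$ lies in that neighbourhood for large $n$ because $U^2\lesssim\eta_2\to0$. Now $(\kappa^2/4)\,nEU^2\le\log n$, which gives the final bound in (3.6). Also, $|b_{k\ell}|\le(c-\kappa)\sigma$ again implies $\lambda(\delta-|b_{k\ell}|)\ge2\log n$. The rest is unchanged. ∎
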